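# THE COMPLEXITY OF PATH FOLLOWING FOR ELLIPTIC EQUATIONS WITH GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the steps that the semi-smooth Newton method of Griesse and Kunisch needs in function space to solve a gradient constrained Poisson equation to accuracy $\tau$. The data are smooth and positive, and the dimension is arbitrary. Under a strict complementarity condition, a geometric increase of the penalty parameter, with a fixed and sufficiently large number of steps per value, needs $O(\log(1/\tau))$ steps in total. We derive this condition from an explicit inequality for the data, which covers elasto-plastic torsion and all sufficiently large multiples of any load, on every smooth bounded domain. We also prove two lower bounds for the initial guess zero. With a constant parameter, a strictly complementary problem can need $c/(\tau\log(1/\tau))$ steps. Without strict complementarity, there are data for which every sequence of parameters leaves an error of at least $c/(n\log^5(n+1))$ after $n$ steps. Whenever the multiplier is bounded, $O(\tau^{-2}\log(1/\tau))$ steps suffice.

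**Mathematics Subject Classification.** 35R35, 49M15, 65K15, 90C33.

**Keywords and phrases.** Gradient constraints, semi-smooth Newton method, path following, iteration complexity, policy iteration.

## 1. INTRODUCTION

This paper concerns the number of linear boundary value problems needed to solve

$$\max\{-\Delta u-f,\ |\nabla u|-g\}=0\ \text{ a.e. in }\Omega,\qquad u=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is a smooth bounded domain and $f,g$ are smooth and positive.

Existence, uniqueness and regularity for (1.1) go back to [7, 11]. Griesse and Kunisch [9] proposed to apply a semi-smooth Newton method to

$$-\Delta u_\gamma+\gamma\max\{0,|\nabla u_\gamma|^2-g^2\}=f\ \text{ in }\Omega,\qquad u_\gamma=0\ \text{ on }\Gamma \tag{1.2}$$

for increasing values of $\gamma$. They proved that $u_\gamma\to u$. For fixed $\gamma$ and $d\le3$, and under conditions on the active sets, they also proved local superlinear convergence. These results do not bound the work for (1.1), because the region of fast convergence depends on $\gamma$. Yet the update of $\gamma$ is decisive in practice: one experiment in [9] takes 27 steps with a geometric update and 200 without. A systematic rule for this update is posed there as an open problem.

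We show that the geometric rule is exponentially better than a constant parameter on a large class of problems, and that in general no rule is efficient.

- If the solution is strictly complementary in the sense of Assumption 3.1, then a fixed, sufficiently large number of Newton steps for each $\gamma_k=q^k\gamma_0$ gives a $W^{1,\infty}$ error $O(1/\gamma_k)$, from any $C^1$ initial guess. Thus accuracy $\tau$ costs $O(\log(1/\tau))$ steps (Theorem 3.7). With a constant parameter and initial guess zero, such a problem can need $c/(\tau\log(1/\tau))$ steps (Theorem 4.3).

- Assumption 3.1 holds whenever
$$2g|\nabla f|+(\Delta (g^2))^+<\tfrac2d f^2\quad\text{in }\overline\Omega \tag{1.3}$$
(Proposition 3.2). This includes the torsion problem, where $f$ and $g$ are constant, and the data $(tf,g)$ for any $f,g$ and large $t$. No hypothesis on the free boundary is then needed, and it may meet $\Gamma$.

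- In every dimension there are smooth positive data for which, from the initial guess zero, *every* sequence of parameters leaves an error of at least $c/(n\log^5(n+1))$ after $n$ steps. For these data the geometric rule with a bounded number of inner steps does not converge to $u$ at all (Theorem 4.2).

- For all data and bounded initial error, the inner loop halves the error every $O(\gamma^2)$ steps, with explicit constants (Theorem 2.4). Hence $O(\tau^{-2}\log(1/\tau))$ steps suffice whenever $\Delta u$ is bounded.

The Newton method for (1.2) is an instance of policy iteration, and its monotone convergence is classical, see [2, 16]. Global linear rates for policy iteration were obtained for finite horizon problems in [12] and for discounted semi-discrete problems in [6]. Path following for penalized variational problems was developed in [10], without a bound on the total number of Newton steps. Polylogarithmic step counts for a different method, a multigrid barrier method for convex variational problems, are studied in [14]. Our lower bounds use the slow retreat of active sets, whose discrete counterpart for the obstacle problem is the layer-by-layer peeling proved in [15]. We are not aware of earlier bounds on the total work for (1.1).

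The main tool for the upper bounds is Lemma 2.3. Newton iterates are supersolutions, so comparison bounds them only from below. The lemma builds from a whole block of iterates an approximate *subsolution*, whose defect is confined to a thin band of gradients around $|\nabla u|=g$. Iteration counts then follow from barriers.

Section 2 treats general data and Section 3 the strictly complementary case. Section 4 contains the lower bounds, and Section 5 lists what remains open. Standard tools are collected in the Appendix.

**Notation.** We write $\|\cdot\|$ for the norm of $L^\infty(\Omega)$, $t^+=\max\{0,t\}$, and $X=\bigcap_{p<\infty}W^{2,p}(\Omega)$. Differential inequalities hold almost everywhere. The positive constants $c,C$ may change from line to line and never depend on $\gamma$ or on the iteration index.

## 2. ANALYSIS OF THE GENERAL CASE

The following assumption is in force throughout the paper.

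**Assumption 2.1.** *$\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain with smooth boundary, and $f,g\in C^\infty(\overline\Omega)$ are positive on $\overline\Omega$.*

We set $f_0=\min f$, $G=\max g$ and $U=\|(-\Delta)^{-1}f\|$. We use the penalty (1.2) in every dimension, whereas [9] uses a piecewise linear one for $d=1$.

### 2.1. Regularization

Let

$$\sigma[w]=\gamma(|\nabla w|^2-g^2),\qquad F(w)=-\Delta w+\sigma[w]^+-f .$$

The operator $F$ is convex and obeys the comparison principle in $X$ (Appendix A). For $\gamma\ge1$, problem (1.2) has a unique solution $u_\gamma\in X$, and $0\le u_\gamma\le U$. This is [9], Proposition 3.2, whose proof also applies for $d=1$.

**Lemma 2.2** (regularization error). *If the solution of (1.1) satisfies $\Delta u\in L^\infty(\Omega)$, then $u\le u_\gamma\le(1+C/\gamma)u$.*

*Proof.* We have $u\in X$ and $F(u)\le0$. Put $\lambda=f+\Delta u$ and let $t>0$. Where $|\nabla u|<g$ we have $F((1+t)u)\ge tf$. Elsewhere $F((1+t)u)\ge(1+t)(\gamma g^2t-\lambda)$. Take $t=C/\gamma$ and compare. □

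### 2.2. Semi-smooth Newton method

For a measurable set $S\subset\Omega$ and a bounded vector field $p$ define

$$F^{S,p}(w)=-\Delta w+\chi_S\big(\sigma[w]-\gamma|\nabla w-p|^2\big)-f .$$

This operator is affine, with linear part $L^{S,p}=-\Delta+2\gamma\chi_S\,p\cdot\nabla$, and $F^{S,p}\le F$. For $S=\{|\nabla v|>g\}$ and $p=\nabla v$ we write $F^v$ and $L^v$. The Newton step ([9], equation (3.23)) maps $v\in C^1(\overline\Omega)$ to the solution $w=N_\gamma(v)\in X$ of

$$F^v(w)=0\ \text{ in }\Omega,\qquad w=0\ \text{ on }\Gamma .$$

**Algorithm 2.1** Semi-smooth Newton method with geometric path following.

1. Choose $v\in C^1(\overline\Omega)$, $\gamma_0\ge1$, $q>1$ and $m\in\mathbb N$.
2. For $k=0,1,2,\dots$, set $\gamma_k=q^k\gamma_0$, replace $v$ by $N_{\gamma_k}(v)$ exactly $m$ times, and set $u^k=v$.

We have $F^v(v)=F(v)$. With $\xi=\nabla(w-v)$,

$$0\le F(w)-F^v(w)\le\gamma|\xi|^2+\Sigma,\qquad \Sigma\in\{0,|\sigma[w]|\},\quad \Sigma\le\gamma|\xi|(2G+|\xi|). \tag{2.1}$$

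Indeed, $\Sigma=\sigma[w]^+-\chi_S\sigma[w]$ vanishes unless $g$ lies between $|\nabla v|$ and $|\nabla w|$.

In the rest of this section $\gamma\ge1$ is fixed and $u_{n+1}=N_\gamma(u_n)$. For $n\ge1$ we have $F(u_n)\ge F^{u_{n-1}}(u_n)=0$. Thus $\delta_n=u_n-u_{n+1}$ satisfies

$$L^{u_n}\delta_n=F(u_n)\ge0,\qquad\text{and}\qquad u_\gamma\le u_{n+1}\le u_n . \tag{2.2}$$

**Lemma 2.3** (comparison for blocks of iterates). *Let $0<a\le1/(216\gamma)$ and $\theta=1296\,G^2\gamma^2a$. Suppose that $v\in X$ satisfies $v\ge0$ on $\Gamma$ and*

$$F(v)\ge(\theta-|\sigma[v]|)^+\quad\text{in }\Omega. \tag{2.3}$$

*If $u_1\le v+M$ with $M\ge0$, then $u_n\le v+a$ for all $n\ge M/a+2$.*

*Proof.* Let $N=\lceil M/a\rceil+1$, $\phi(t)=at/(a+t)$, and

$$w_n=u_{n+1}-\phi(\delta_n)-(N-n)a,\qquad 1\le n\le N .$$

Since $0\le\phi<a$ and the iterates decrease, it suffices to show $w_N\le v$. Suppose that $\mu=\max_n\max_{\overline\Omega}(w_n-v)>0$, and fix an index $n$ attaining $\mu$. As $w_1\le v$, we have $n\ge2$.

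Let $x_0$ be any point where $w_n-v=\mu$. Then $x_0\in\Omega$ and $w_{n-1}(x_0)\le w_n(x_0)$, that is,

$$\delta_n+\phi(\delta_n)\le a+\phi(\delta_{n-1})<2a\quad\text{at }x_0 .$$

Hence $\delta_n<2a$, and so $\phi''(\delta_n)\le-2/(27a)$, in a ball around $x_0$. The vector $\xi=\nabla(w_n-u_n)=-(1+\phi'(\delta_n))\nabla\delta_n$ satisfies $|\xi|\le2|\nabla\delta_n|$. By (2.2), in this ball

$$F^{u_n}(w_n)=-\phi'(\delta_n)F(u_n)+\phi''(\delta_n)|\nabla\delta_n|^2\le-\frac{|\xi|^2}{54a}.$$

Now (2.1) and $\gamma\le1/(216a)$ give

$$F(w_n)\le\Sigma\qquad\text{and}\qquad F(w_n)\le2G\gamma|\xi|-\frac{|\xi|^2}{108a}.$$

Where $F(w_n)>0$, we therefore have $|\xi|<216\,G\gamma a\le G$ and

$$F(w_n)\le\Sigma=|\sigma[w_n]|\le3G\gamma|\xi|\le\theta/2 .$$

Thus $F(w_n)\le(\theta-|\sigma[w_n]|)^+$ in the whole ball. Subtracting (2.3), we obtain $-\Delta(w_n-v)+b\cdot\nabla(w_n-v)\le0$ there, with a bounded field $b$. By the strong maximum principle, $w_n-v=\mu$ near $x_0$. So the set $\{w_n-v=\mu\}$ is open and closed in $\Omega$, which contradicts $w_n\le v$ on $\Gamma$. □

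**Theorem 2.4** (global linear convergence for fixed $\gamma$). *Let $u_0\in C^1(\overline\Omega)$, $M=\|u_1-u_\gamma\|$ and*

$$n_\gamma=\big\lceil3+216\,\gamma M+2592\,\gamma^2G^2U/f_0\big\rceil .$$

*Then $\|u_{1+jn_\gamma}-u_\gamma\|\le2^{-j}M$ for all $j\ge0$.*

*Proof.* We may assume $M>0$. Take $a=M/(n_\gamma-1)$ and $v=(1+\theta/f_0)u_\gamma$. Convexity and $F(0)=-f$ give $F(v)\ge\theta$. By Lemma 2.3,

$$0\le u_{1+n_\gamma}-u_\gamma\le a\,(1+1296\,\gamma^2G^2U/f_0)\le M/2 .$$

Repeat the argument from $u_{1+n_\gamma}$. □

For $u_0=0$ we have $M\le U$. Together with Lemma 2.2 this gives the following bound. See [11] for the global boundedness of $\Delta u$.

**Corollary 2.5.** *If $\Delta u\in L^\infty(\Omega)$, then $O(\tau^{-2}\log(1/\tau))$ steps with $u_0=0$ and $\gamma=C/\tau$ yield $\|u_n-u\|\le\tau$.*

**Lemma 2.6** (convergence of gradients). *Let $M_n=\|u_n-u_\gamma\|$ and $D_n=\|\nabla(u_n-u_\gamma)\|$. There is $C_0$, depending only on $\Omega$, $G$ and a bound for $\|\nabla u_\gamma\|$, such that*

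$$D_{n+1}\le\tfrac12D_n+C_0\gamma M_{n+1}\qquad\text{whenever }4C_0\gamma M_{n+1}\le1. \tag{2.4}$$

*For fixed $\gamma$, $D_n\to0$ uniformly for $u_0$ in bounded subsets of $C^1(\overline\Omega)$.*

*Proof.* We have $L^{u_n}(u_{n+1}-u_\gamma)=F(u_\gamma)-F^{u_n}(u_\gamma)$. By (2.1) and the interpolation inequality (B.2),

$$D_{n+1}^2\le P\,(D_n+D_{n+1}),\qquad P=C\gamma M_{n+1}(1+D_n).$$

Hence $D_{n+1}\le P+\sqrt{PD_n}\le2P+D_n/4$, which implies (2.4). If $u_0$ ranges over a bounded set in $C^1$, so does $u_1$, by linear elliptic estimates. The last claim now follows from Theorem 2.4 and (2.4). □

## 3. ANALYSIS OF THE STRICTLY COMPLEMENTARY CASE

For the solution $u$ of (1.1), define the slack, the inactive set and the active set by

$$s=g^2-|\nabla u|^2,\qquad I=\{x\in\Omega:s>0\},\qquad A=\Omega\setminus I .$$

Let $\rho$ be the signed distance to $\partial I$ in $\mathbb R^d$, positive in $I$. Note that $\partial I$ may contain parts of $\Gamma$.

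**Assumption 3.1** (strict complementarity). *We have $\Delta u\in L^\infty(\Omega)$, and for some $c_0\in(0,1]$:*

1. *There is $\bar u\in C^\infty(\mathbb R^d)$ with $\bar u=u$ on $A\cup\Gamma$ and $\lambda:=f+\Delta\bar u\ge c_0$ on $A$.*
2. *$s\ge c_0\rho$ in $I$.*
3. *For a $C^1$ extension of $u$, $\nabla u\cdot\nabla\rho\ge c_0$ a.e. in a neighborhood of $\partial I$.*
4. *The solution of $-\Delta T=1$ in $I$, $T=0$ on $\partial I$, satisfies $T\le C\rho$.*

Condition (3) makes $\partial I$ a Lipschitz boundary transversal to $\nabla u$. In particular, $A$ lies in the closure of its interior, and so $\nabla\bar u=\nabla u$ on $A$. Condition (4) is automatic if $\partial I$ is of class $C^{1,\alpha}$.

### 3.1. A sufficient condition on the data

The next proof adapts classical ideas for the torsion problem [3–5], namely the equivalence with an obstacle problem and the superharmonicity of $s$.

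**Proposition 3.2.** *Inequality (1.3) implies Assumption 3.1.*

*Proof.* Let $\bar u$ be the distance to $\Gamma$ in the metric $g\,|dx|$, see Appendix C.

*Reduction to an obstacle problem.* For $t\ge1$ let $v_t$ solve the obstacle problem with load $tf$ and upper obstacle $\bar u$. Then $0\le v_t\le\bar u$ and $\|\Delta v_t\|\le Ct$. By (B.2), $\|\nabla v_t\|\le C\sqrt t$, and $v_t$ depends continuously on $t$ in $C^1$.

Put $s_t=g^2-|\nabla v_t|^2$. Then $s_t\ge0$ on $\Gamma$. At an interior contact point the semiconcave function $\bar u$ is differentiable, so $s_t=0$ there. Off the contact set,

$$\begin{aligned}-\Delta s_t&=2|D^2v_t|^2-2t\nabla v_t\cdot\nabla f-\Delta(g^2)\\&\ge\tfrac2dt^2f^2-2t|\nabla v_t||\nabla f|-(\Delta(g^2))^+ .\end{aligned} \tag{3.1}$$

If $\mu(t)=\max(-s_t)^+$ is positive, the right hand side is nonpositive at a minimum point of $s_t$. This is impossible for large $t$. By (1.3) it is also impossible if $\mu(t)\le\mu_0$, for some $\mu_0>0$ independent of $t$. By continuity, $\mu\equiv0$.

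Hence $v_1$ solves (1.1), and $u=v_1$. By (3.1), $-\Delta s\ge c$ in $\{u<\bar u\}$, so this set is $I$. Put $w=\bar u-u\ge0$. Wherever $\bar u$ is smooth we have $\Delta w\le\lambda=f+\Delta\bar u$, with equality in $I$.

*Smoothness of $\bar u$.* Let $x\in A$. Since $\bar u$ is differentiable at $x$, there is only one shortest geodesic from $x$ to $\Gamma$. As $|\nabla u|\le g$, we have $w=0$ along it. Near its interior points $\bar u$ is smooth. At these points $\lambda\ge0$, because a strictly superharmonic function has no interior minimum. Together with semiconcavity, this bounds $D^2\bar u$ along the geodesic, so $x$ is not a focal point. Therefore $\bar u$ is smooth on a compact neighborhood $V$ of $A\cup\Gamma$ in $\overline\Omega$. Only its values in $V$ are used below, and we may continue it smoothly outside $V$.

*Condition (1).* Let $x_0\in\overline\Omega$ with $s(x_0)=0$. Then $w$ and $\nabla w$ vanish at $x_0$, so $w=O(|x-x_0|^\beta)$ for every $\beta<2$. Suppose that $\lambda(x_0)\le0$. Then $|D^2\bar u|^2\ge f^2/d$ at $x_0$. Applying $\Delta$ to $|\nabla\bar u|^2=g^2$ gives

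$$2\nabla\bar u\cdot\nabla\lambda=2\nabla\bar u\cdot\nabla f+\Delta(g^2)-2|D^2\bar u|^2<0\quad\text{at }x_0 .$$

So the wedge $\{e:e\cdot\nabla\bar u(x_0)>0,\ e\cdot\nabla\lambda(x_0)<0\}$ has opening larger than $\pi/2$ (for $d=1$ it is a half-line). It contains a slightly smaller closed cone which carries a positive harmonic function, homogeneous of degree less than 2 and zero on the sides. Placed at $x_0$, this cone lies in $\Omega\cap\{\lambda<0\}$ near its vertex. There $w$ is positive and superharmonic, so it dominates a positive multiple of the harmonic function. This contradicts the decay of $w$. Thus $\lambda>0$ on the compact set $\{s=0\}\supset A$.

*Condition (2).* We claim that

$$|\nabla w|\le Cs\quad\text{in }V. \tag{3.2}$$

This holds on $A$, where both sides vanish. It holds on $\Gamma$, where $|\nabla w|=g-|\nabla u|$, and on $\partial V\cap\Omega$, where $s\ge c$. In $I\cap V$ the functions $Cs\pm\partial_iw$ are superharmonic for large $C$. This proves (3.2).

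Let $x\in I$ be close to $\{s=0\}$, and let $B$ be the ball of radius $\rho(x)/2$ about $x$. Since $\Delta w\ge c$ in $B$, the divergence theorem shows that the mean of $|\nabla w|$ over $\partial B$ is at least $c\rho(x)$. As $s$ is superharmonic, (3.2) gives $s(x)\ge c\rho(x)$. Away from $\{s=0\}$ this bound is trivial.

*Condition (3).* From $s=2\nabla\bar u\cdot\nabla w-|\nabla w|^2$ and (3.2) we get $\nabla\bar u\cdot\nabla w\ge c|\nabla w|$ in $V$. Extend $w$ by zero outside $\Omega$. Near a point $x_0\in\partial I$, the function $w$ is then nondecreasing in all directions of a fixed cone about $e=\nabla\bar u(x_0)$. Since $I=\{w>0\}$, it follows that $\rho(x+te)\ge\rho(x)+ct$ for $x$ near $x_0$ and small $t>0$.

Moreover, $\nabla u(x_0)$ is a positive multiple of $e$. On $\Gamma$ this holds because $u$ dominates a small multiple of $(-\Delta)^{-1}f$. Compactness of $\partial I$ gives (3).

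*Condition (4).* By comparison, $T\le Cs$ and $T\le C\operatorname{dist}(\cdot,\Gamma)$. It remains to consider $x\in I$ with $r=\rho(x)$ small and $\operatorname{dist}(x,\Gamma)>4r$. The nearest point $x_0\in\partial I$ then lies in $A$. In $B_{3r}(x_0)$ we have $w\ge0$ and $|\Delta w|\le C$, and $w(x_0)=0$. Harnack's inequality gives $w\le Cr^2$ in $B_{2r}(x_0)$. Hence $s(x)\le C|\nabla w(x)|\le Cr$. □

### 3.2. Regularization

From now until the end of Section 3, Assumption 3.1 holds. We write $\varepsilon=1/\gamma$ and take $\varepsilon$ small. Our aim is to locate $u_\gamma$ up to $O(\varepsilon^2)$, since Lemma 2.3 removes errors of this size in a bounded number of steps.

Let $\rho_r$ be the mollification of $\rho$ at scale $r$. There is a fixed neighborhood $\mathcal N=\{|\rho|<r_0\}$ of $\partial I$ such that, for small $r$,

$$|\rho_r-\rho|\le r,\quad|\nabla\rho_r|\le1,\quad|\Delta\rho_r|\le C/r,\qquad\nabla u\cdot\nabla\rho_r\ge c_0/2\ \text{ in }\mathcal N. \tag{3.3}$$

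In particular, $|\nabla\rho_r|\ge c$ in $\mathcal N$ and $|\nabla u|\ge c$ in $\mathcal N\cup A$.

**Lemma 3.3** (layer function). *For $K\ge1$ and small $r$ there is $Z\in W^{2,\infty}(\Omega)$ with $\nabla Z=z\nabla\rho_r$ such that*

- *$0\le Z\le C_Kr$, $\ 0\le z\le C_Ke^{-|\rho|/r}$, and $z=0$ where $\rho\ge(K+3)r$;*
- *$r\Delta Z\le Cz$ in $\Omega$, and $\Delta Z\le0$ in $I$;*
- *$r\Delta Z\le-1$ and $z\ge1$ where $|\rho|\le Kr$.*

*Proof.* Set $Z=r\zeta(\rho_r/r)$, where $\zeta(-\infty)=0$ and

$$\zeta'(t)=\big(e^{H(K+2-t)}-1\big)^+\ \ (t\ge-K-1),\qquad\zeta'(t)=\zeta'(-K-1)\,e^{t+K+1}\ \ (t<-K-1).$$

By (3.3), $r\Delta Z\le\zeta''|\nabla\rho_r|^2+C\zeta'$. On $(-K-1,K+2)$ we have $\zeta''=-H(\zeta'+1)$, so the bound is at most $-1$ if $H$ is large. To the left of this interval $\zeta''=\zeta'$, and to the right $\zeta$ is constant. □

By condition (3), a backward trajectory of $\nabla\bar u$ starting in $A$ cannot enter $I$. Along it $\bar u$ decreases at rate $g^2$. It therefore reaches $\Gamma$ in bounded time, and it does so normally. Integrating along trajectories near $\overline A$ and cutting off, we find $v_1,v_2\in C^\infty(\overline\Omega)$, zero on $\Gamma$, with

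$$2\nabla\bar u\cdot\nabla v_1=\lambda,\qquad2\nabla\bar u\cdot\nabla v_2=\Delta v_1-|\nabla v_1|^2\qquad\text{on }A .$$

Let $-\Delta\psi=\Delta v_1$ in $I$, with $\psi=0$ on $\partial I$ and outside $I$. By condition (4) and interior estimates, $|\psi|\le C\rho$ and $|\nabla\psi|\le C$ in $I$.

For $R\ge1$ put $r=R\varepsilon$. Let $\eta$ be a fixed smooth function of $\rho_r/r$ with $\eta=0$ for $\rho\le r$ and $\eta=1$ for $\rho\ge4r$. Define

$$\Phi=u+\varepsilon v_1+\varepsilon\eta\psi .$$

Then $\Phi=0$ on $\Gamma$. For $r\le1$, with $C_1$ independent of $R$, we have $|\nabla(\Phi-u)|\le C_1\varepsilon$ and

$$\begin{aligned}&|f+\Delta\Phi-\lambda|+|\sigma[\Phi]-\lambda|\le C_1\varepsilon&&\text{in }A,\\&|f+\Delta\Phi|\le(C_1/R)\,\chi_{\{\rho\le4r\}},\qquad|\sigma[\Phi]+\gamma s|\le C_1&&\text{in }I .\end{aligned} \tag{3.4}$$

**Lemma 3.4** (lower bound for $u_\gamma$). *There is $R\ge1$ such that $u_\gamma\ge\Phi-C\varepsilon^2$ for small $\varepsilon$.*

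*Proof.* Take $Z$ from Lemma 3.3 with $K=\max\{4,(C_1+1)/c_0\}$ and $r=R\varepsilon$. Set $w=\Phi-B(\varepsilon Z+\varepsilon^2u)$. We choose first $B$ large, then $R$ large, and then $\varepsilon$ small. We have

$$\sigma[w]=\sigma[\Phi]-B(\nabla\Phi+\nabla w)\cdot(z\nabla\rho_r+\varepsilon\nabla u),\qquad\nabla\Phi+\nabla w=2\nabla u+O(\varepsilon).$$

Outside $\mathcal N$ the function $z$ is exponentially small. Hence, with $c$ independent of $B$ and $R$,

$$\sigma[w]\le\sigma[\Phi]-cB(z+\varepsilon)\ \text{ in }\mathcal N\cup A,\qquad\sigma[w]\le\sigma[\Phi]+1\ \text{ in }\Omega .$$

Fix $B\ge C_1$ with $cB\ge4C_1$.

In $I$ we have $\sigma[w]\le0$, because $z\ge1$ for $\rho\le Kr$ and $\gamma s\ge C_1+1$ for $\rho>Kr$. Hence

$$F(w)=-(f+\Delta\Phi)+B\varepsilon\Delta Z-B\varepsilon^2f\le0\quad\text{in }I .$$

In $A$,

$$F(w)\le-\lambda+C_1\varepsilon+CBz/R+CB\varepsilon^2+\big(\lambda+C_1\varepsilon-cB(z+\varepsilon)\big)^+ .$$

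If the last term vanishes, the right hand side is negative for large $R$, since $\lambda\ge c_0$ and $z\le C_K$. Otherwise it equals $Bz(C/R-c)+(2C_1-cB+CB\varepsilon)\varepsilon\le0$.

Thus $F(w)\le0$ in $\Omega$ and $w\le0$ on $\Gamma$, so $w\le u_\gamma$. □

We fix this $R$ in the definition of $\Phi$. A pair $(S,p)$ is called *$K$-admissible* if, within $\Omega$,

$$\{\rho<-K\varepsilon\}\subset S\subset\{s\le K\varepsilon\},\qquad|p-\nabla u|\le K\varepsilon .$$

**Lemma 3.5** (admissible linear problems). *Let $K\ge1$ and $K'=\max\{K/c_0,4R\}$. For small $\varepsilon$ and every $K$-admissible pair there is $Y\in X$ with*

$$0\le Y\le C_K\varepsilon^2,\qquad|\nabla Y|\le C_K\varepsilon,\qquad L^{S,p}Y\ge\chi_{\{|\rho|\le K'\varepsilon\}}+\varepsilon\chi_A. \tag{3.5}$$

*Moreover, the solution of $F^{S,p}(J)=0$, $J|_\Gamma=0$, satisfies $\|J-\Phi\|\le C_K\varepsilon^2$ and $\|\nabla(J-\Phi)\|\le C_K\varepsilon$.*

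*Proof.* Write $L=L^{S,p}$. Take $Z$ from Lemma 3.3 with $K'$ in place of $K$ and $r=R_1\varepsilon$. For a large constant $R_1$, the drift term in $LZ$ dominates $Cz/r$ on $S\cap\mathcal N$. By condition (2), $S\subset\{\rho\le K'\varepsilon\}$. Therefore

- $LZ\ge1/r$ and $Lu\ge-C$ where $|\rho|\le K'r$;
- $LZ\ge0$ and $Lu=f$ where $\rho>K'r$;
- $LZ\ge-\varepsilon$ and $Lu\ge c\gamma$ where $\rho<-K'r$.

In the last case we used again that $z$ is exponentially small outside $\mathcal N$. So a multiple of $\varepsilon Z+\varepsilon^2u$ satisfies (3.5).

By (3.4) and admissibility,

$$|F^{S,p}(\Phi)|\le C_K\big(\chi_{\{|\rho|\le K'\varepsilon\}}+\varepsilon\chi_A\big).$$

The maximum principle gives $|J-\Phi|\le C_KY$. Finally, $|\Delta(J-\Phi)|\le C\gamma|\nabla(J-\Phi)|+C_K$, and (B.2) gives the gradient bound. □

**Lemma 3.6** (*a priori* estimates for $u_\gamma$). *There are $K_0,c_1>0$ such that, for small $\varepsilon$,*

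$$\|u_\gamma-\Phi\|\le C\varepsilon^2,\qquad\|\nabla(u_\gamma-u)\|\le C\varepsilon, \tag{3.6}$$

$$\sigma[u_\gamma]\ge c_1\ \text{ on }\{\rho<-K_0\varepsilon\},\qquad\sigma[u_\gamma]\le-c_1\ \text{ on }\{s>K_0\varepsilon\}. \tag{3.7}$$

*Proof.* The pair $(A,\nabla u)$ is admissible, and its solution $J$ satisfies $F(J)\ge0$. So $u_\gamma\le J\le\Phi+C\varepsilon^2$, and Lemma 3.4 gives the first bound.

Let $D=\|\nabla(u_\gamma-\Phi)\|$. Since $F(\Phi)$ is bounded, $\|\Delta(u_\gamma-\Phi)\|\le C\gamma(D+D^2)+C$. By (B.2), $D^2\le C\varepsilon(D+D^2)+C\varepsilon^2$, so $D\le C\varepsilon$. This proves (3.6). It also gives $|\sigma[u_\gamma]+\gamma s|\le C$, and hence the second part of (3.7).

For the first part put $\Psi=\bar u+\varepsilon v_1+\varepsilon^2v_2$. On $A$ we have $\sigma[\Psi]=\lambda+O(\varepsilon)\ge c_0/2$ and $F(\Psi)=O(\varepsilon^2)$. Thus $E=u_\gamma-\Psi$ solves

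$$-\Delta E+\gamma\alpha\,(\nabla u_\gamma+\nabla\Psi)\cdot\nabla E=O(\varepsilon^2)\quad\text{in }A,$$

where $\alpha$ is the difference quotient of $t^+$ between $\sigma[u_\gamma]$ and $\sigma[\Psi]$. As $\sigma[u_\gamma]\ge-C$ on $A$, we have $c\le\alpha\le1$.

Let $r=R_2\varepsilon$ with $R_2$ large. By (3.3), the operator on the left maps $\varepsilon^2e^{\rho_r/r}+\varepsilon^3u$ to a function which is at least $c\varepsilon^2$ in $A$. Also $E=0$ on $\Gamma$ and $|E|\le C\varepsilon^2$ on $\partial I$. Hence

$$|E|\le C\varepsilon^2\big(e^{\rho/(R_2\varepsilon)}+\varepsilon\big)\quad\text{in }A .$$

Since $\|\Delta E\|\le C$, estimate (B.1) with radius $\vartheta\varepsilon$, $\vartheta\le1$, gives

$$\gamma|\nabla E|\le C\big(\vartheta+(e^{-K_0/R_2}+\varepsilon)/\vartheta\big)\quad\text{on }\{\rho<-K_0\varepsilon\}.$$

Choose $\vartheta$ small, then $K_0$ large and $\varepsilon$ small. Then $\sigma[u_\gamma]\ge c_0/4$ on this set. □

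### 3.3. Path following

**Theorem 3.7** (a bounded number of steps per parameter). *Suppose that Assumption 3.1 holds, for instance because (1.3) does. For every initial guess in $C^1(\overline\Omega)$, every $\gamma_0\ge1$ and every $q>1$, there are $m_0$ and $C$ such that Algorithm 2.1 with $m\ge m_0$ satisfies*

$$\|u^k-u\|_{W^{1,\infty}(\Omega)}\le C/\gamma_k\qquad\text{for all }k\ge0 .$$

*In particular, accuracy $\tau$ is reached after $O(\log(1/\tau))$ Newton steps.*

*Proof.* Call $v$ *centered at $\gamma$* if $\|\nabla(v-u_\gamma)\|\le\kappa/\gamma$. Here $\kappa\in(0,1]$ is so small that, for large $\gamma$, this implies $|\sigma[v]-\sigma[u_\gamma]|\le c_1/2$. By (3.6), it suffices to show that every $u^k$ is centered at $\gamma_k$.

Let $\gamma$ be large, let $u_0$ be centered at $\gamma/q$, and let $u_{n+1}=N_\gamma(u_n)$. We use the notation of Lemma 2.6.

*The first step.* By (3.6) and (3.7) at the parameter $\gamma/q$, the pair $(\{|\nabla u_0|>g\},\nabla u_0)$ is $K$-admissible at the parameter $\gamma$, with $K$ independent of $\gamma$. Lemmas 3.5 and 3.6 give

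$$\gamma^2M_1+\gamma D_1\le C_q. \tag{3.8}$$

*The subsequent steps.* The pair $(\{|\nabla u_\gamma|>g\},\nabla u_\gamma)$ is $K$-admissible for a fixed $K\ge K_0$. Let $Y$ be the corresponding function in (3.5), and set $v=u_\gamma+\theta Y$. Then

$$F(v)\ge F^{u_\gamma}(v)=\theta L^{u_\gamma}Y\ge\theta\chi_{\{|\rho|\le K'\varepsilon\}} .$$

Where $|\rho|>K'\varepsilon$, (3.7) gives $|\sigma[v]|\ge c_1-C\theta\ge\theta$, provided that $\theta\le\theta_0$ for a small constant $\theta_0$. Hence (2.3) holds. Lemma 2.3 with $a=\theta/(1296\,G^2\gamma^2)$, together with (3.8), shows that

$$\gamma^2M_n\le C\theta\qquad\text{for }n\ge1296\,G^2C_q/\theta+2,\quad0<\theta\le\theta_0 .$$

Thus $\gamma^2M_n\le C_q$, and $\gamma^2M_n\to0$ uniformly in $\gamma$. For large $\gamma$, (2.4) applies at every step and reads

$$\gamma D_{n+1}\le\tfrac12\gamma D_n+C_0\gamma^2M_{n+1}.$$

So $\gamma D_n\to0$ uniformly in $\gamma$. Hence there are $k_*$ and $m_1$ with the following property: if $k\ge k_*$, $m\ge m_1$ and $u^k$ is centered at $\gamma_k$, then $u^{k+1}$ is centered at $\gamma_{k+1}$.

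*The first levels.* Let $P$ bound the gradient of the initial guess and the numbers $\|\nabla u_{\gamma_k}\|+1$ for $k\le k_*$. By Lemma 2.6 there is $m_0\ge m_1$ such that, on each of these finitely many levels, $m\ge m_0$ steps from any start with gradient bounded by $P$ produce a centered iterate. Induction on $k$ completes the proof. □

## 4. LOWER BOUNDS

In this section $u_0=0$ and $u_n=N_{\gamma_n}(u_{n-1})$, where $\gamma_1,\gamma_2,\dots$ are arbitrary positive numbers. This covers every update rule, adaptive or not.

It suffices to construct examples on $(0,1)$. Indeed, for $d\ge2$ let $\Omega$ be a spherical shell, and let $h$ be harmonic with boundary values 0 and 1 on the two spheres. Since $\Delta(v\circ h)=|\nabla h|^2\,v''\circ h$, the data $|\nabla h|^2f\circ h$ and $|\nabla h|\,g\circ h$ have the solution $u\circ h$ and the iterates $u_n\circ h$.

### 4.1. Motion of the active sets

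Let $u\in W^{2,\infty}(0,1)$ solve (1.1). Put $\lambda=f+u''$, $s_\pm=g\mp u'$ and $y_n=(u_n-u)'$. The active set of $u_n$ consists of $A_n^\pm=\{\pm y_n>s_\pm\}$, and $A_0^\pm=\emptyset$. The Newton step for $y=y_n$ reads

$$y'=b_+(y-\hat s_+)-b_-(y+\hat s_-)-\lambda,\qquad\int_0^1y\,dx=0. \tag{4.1}$$

Here $b_\pm=2\gamma_n|u_{n-1}'|\,\chi_{A_{n-1}^\pm}$, and on $A_{n-1}^\pm$

$$\hat s_\pm=s_\pm+\frac{(|y_{n-1}|-s_\pm)^2}{2|u_{n-1}'|}\in\Big[s_\pm,\ \frac{s_\pm+|y_{n-1}|}2\Big]. \tag{4.2}$$

**Lemma 4.1** (slow retreat). *Suppose that $s_+$ is nondecreasing, $s_-$ is nonincreasing, $|u'|\le1$, $g\ge\frac12$ on $[0,\frac14]$, and $\lambda=0$ on $[0,\frac34]$. Suppose also that, for some $\alpha\in(0,1]$,*

$$s_+(\tfrac14),\ s_-(\tfrac34)\in[\alpha,\tfrac32\alpha],\qquad\int_0^1\lambda\,dx\le\alpha/4 .$$

*Then for $n\ge1$ we have $A_n^+=[0,l_n)$ with $0\le l_n\le\frac14$, $A_n^-\subset[\frac34,1]$, and $y_n$ is constant on $[\frac14,\frac34]$. Moreover, with $\Lambda=\frac16\int_0^1(1-x)\lambda\,dx$,*

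$$\int_{l_n}^{l_{n-1}}s_+'(x)\,e^{\gamma_n(l_{n-1}-x)}\,dx\le\tfrac52\alpha\qquad\text{if }n\ge2\text{ and }l_n<l_{n-1}, \tag{4.3}$$

$$\int_{3/4}^1y_n\,dx\le\tfrac14y_n(\tfrac12)^+-\frac{\Lambda}{1+\gamma_n},\qquad\|u_n-u\|\ge\int_0^{l_n}s_+\,dx. \tag{4.4}$$

*Proof.* Assume inductively that $A_{n-1}^+\subset[0,\frac14]$, $A_{n-1}^-\subset[\frac34,1]$, and $|y_{n-1}|\le2\alpha$ on these sets. Then $\hat s_\pm\le\frac74\alpha$.

Write $y=y(\frac12)\varphi+\tilde y$, where $\varphi$ solves the homogeneous equation with $\varphi(\frac12)=1$. Then $0<\varphi\le1$, and on $[\frac14,\frac34]$ we have $\varphi=1$ and $\tilde y=0$. Integrating outward gives $0\le\tilde y\le2\alpha$ on $[0,\frac14]$ and $-2\alpha\le\tilde y\le0$ on $[\frac34,1]$. Since $y$ has mean zero, $|y(\frac12)|\le\alpha$. Integrating (4.1) outward once more gives $|y|\le2\alpha$.

For $\omega_\pm=\pm y-s_\pm$, equation (4.1) yields

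$$\omega_+'\le(b_+-b_-)\omega_+-s_+',\qquad\omega_-'\ge(b_+-b_-)\omega_- .$$

As $\omega_+(\frac14)\le0$ and $\omega_-(\frac34)\le0$, the sets $A_n^\pm$ have the stated form. This closes the induction.

Suppose that $l_n<l_{n-1}$. On $[l_n,l_{n-1})$ we have $b_+\ge\gamma_n$. Moreover, $\omega_+(l_n)\le0$ and $\omega_+(l_{n-1})=y(\frac12)-s_+(l_{n-1})\ge-\frac52\alpha$. Integrating the inequality for $\omega_+$ gives (4.3).

Since $b_-\le6\gamma_n$, we have

$$\tilde y(x)\le-\int_{3/4}^xe^{-6\gamma_n(x-t)}\lambda(t)\,dt\qquad\text{for }x\ge\tfrac34 .$$

Integration gives the first part of (4.4). The second part holds because $y_n>s_+$ on $[0,l_n)$. □

### 4.2. Arbitrary parameter sequences

**Theorem 4.2** (lower bound for every update rule). *For every $d\ge1$ there are data satisfying Assumption 2.1, with a smooth solution $u$, and $c>0$ such that for every sequence $(\gamma_n)$*

$$\|u_n-u\|\ge\frac{c}{n\log^5(n+1)}\qquad\text{for all }n\ge1 .$$

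*If $(\gamma_n)$ is nondecreasing and $\gamma_{n+m}\ge q\gamma_n$ for some $m\in\mathbb N$, some $q>1$ and all $n$, then $\inf_n\|u_n-u\|>0$.*

*Proof.* Fix $0\le\lambda_1\in C_c^\infty(\frac78,1)$ with $0<\int\lambda_1\le e^{-4}/4$. Put $c_2=\frac16\int(1-x)\lambda_1$, fix $0<\kappa<c_2/8$, and let $\alpha=\kappa e^{-4}$. Choose a smooth $g$ with $|g'|\le2$ and

$$g=1-2x+\kappa e^{-1/x}\ \text{ on }[0,\tfrac14],\qquad g(\tfrac34)=\tfrac12+\alpha,\qquad g=2x-1\ \text{ on }[\tfrac78,1].$$

Then $g>0$, and $u=x(1-x)$ solves (1.1) with $f=2+\kappa\lambda_1$. Lemma 4.1 applies, with $s_+=\kappa e^{-1/x}$ on $[0,\frac14]$. Set

$$\beta_n=e^{-1/l_n}\quad(\beta_n=0\text{ if }l_n=0),\qquad\mu_n=\kappa^{-1}\max_{[0,3/4]}y_n^+,\qquad\mu_0=0 .$$

*A small parameter makes the active set large.* We first show that

$$\frac{c_2}{1+\gamma_n}\le\mu_n\le\beta_n+\kappa\mu_{n-1}^2. \tag{4.5}$$

The left inequality follows from (4.4) and $\int y_n=0$. On $[l_n,\frac34]$ we have $y_n\le s_+$, so $y_n'\le0$ by (4.1), and hence $y_n\le\kappa\beta_n$. On $[0,l_n]$ each value of $y_n$ is an average of $y_n(l_n)$ and of values of $\hat s_+$ on that interval. By (4.2), these are at most $\kappa\beta_n+\kappa^2\mu_{n-1}^2$. This proves (4.5). The first step does not depend on $\gamma_1$, so $c_2\le\mu_1\le\beta_1$.

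Next we show $\mu_n\le2\beta_n$ by induction. Suppose that this holds for $n-1$ and fails for $n$, and write $l=l_{n-1}$, $\beta=\beta_{n-1}$. By (4.5), $\beta_n<4\kappa\beta^2\le\beta^2$ and $\mu_n\le8\kappa\beta^2$. In particular, $l_n<l/2$. Restricting the integral in (4.3) to $[l/2,3l/4]$, we get

$$e^{\gamma_nl/4}\beta^2\le e^{\gamma_nl/4}(\beta^{4/3}-\beta^2)\le1,$$

so $\gamma_n\le8/l^2$. Now (4.5) gives $c_2\le8\kappa(1+8/l^2)e^{-2/l}\le8\kappa$, a contradiction. Consequently

$$\beta_n\ge\frac{c_2}{2(1+\gamma_n)}. \tag{4.6}$$

*A large parameter makes the active set slow.* If $l_n<l_{n-1}$, then $s_+'\ge\kappa\beta_n$ on $[l_n,l_{n-1}]$. From (4.3) and (4.6) we obtain

$$l_{n-1}-l_n\le\frac{\log(1+\gamma_n/\beta_n)}{\gamma_n}\le C\,\frac{\log(2+\gamma_n)}{1+\gamma_n}\le C\,\frac{\beta_n}{l_n}. \tag{4.7}$$

The last step uses (4.6) and the fact that $\log(1+t)/t$ decreases.

*Conclusion.* By (4.7), the numbers $Q_n=e^{1/l_n}$ satisfy $Q_n-Q_{n-1}\le C\log^3Q_n$, and $Q_1\le1/c_2$. Summing, and applying the result to $\max_{j\le n}Q_j$, gives $Q_n\le Cn\log^3(n+1)$. By (4.4),

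$$\|u_n-u\|\ge\kappa\int_0^{l_n}e^{-1/x}dx\ge\frac{2\kappa}{3\,Q_n\log^2Q_n},$$

which proves the first claim.

For a geometrically growing sequence, (4.7) shows that the total retreat after step $n$ is $O(\gamma_n^{-1}\log\gamma_n)$. On the other hand, $l_n\ge c/\log\gamma_n$ for large $n$ by (4.6). Hence $\inf_nl_n>0$, and (4.4) gives the second claim. □

### 4.3. Constant parameters

**Theorem 4.3** (lower bound without path following). *For every $d\ge1$ there are data satisfying Assumptions 2.1 and 3.1, and $c,\tau_0>0$, with the following property. If $\gamma_n\equiv\gamma$ and $\|u_n-u\|\le\tau\le\tau_0$, then $n\ge c/(\tau\log(1/\tau))$.*

*Proof.* Let $t=1/20$ and $f=2$. Let $g$ be smooth and monotone with $|g'|<2$, equal to $1-t^2/2$ on $[0,\frac14]$ and to $(1-t)^2$ on $[\frac34,1]$. The solution is given by

$$u'=1-2x-t^2\ \text{ on }[0,1-t],\qquad u'=-(1-t)^2\ \text{ on }[1-t,1].$$

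It satisfies Assumption 3.1, and so does its lift to a shell. Lemma 4.1 applies with $\alpha=2/5$. On $[0,\frac14]$ we have $s_+=t^2/2+2x$, and $u_1=x(1-x)$ gives $l_1=t^2/4$.

Suppose that $\|u_n-u\|\le\tau$. As $y_n$ is constant on $[\frac14,\frac34]$, we have $y_n(\frac12)\le4\tau$. Then (4.4) yields $1+\gamma\ge\Lambda/(2\tau)$ and, for small $\tau$, also $l_n\le l_1/2$. By (4.3), each step shortens the active set by at most $\gamma^{-1}\log(1+\gamma)$. Hence $n\ge l_1\gamma/(2\log(1+\gamma))$, and the claim follows. □

## 5. CONCLUSION AND OUTLOOK

For strictly complementary problems, geometric path following needs logarithmically many steps, while a constant parameter can need almost $1/\tau$. For general smooth data, no rule for $\gamma$ avoids a cost of almost $1/\tau$.

Several questions remain. The worst-case exponent lies between 1 and 2 by Theorem 4.2 and Corollary 2.5, and we have not determined it. The number $m_0$ in Theorem 3.7 depends on the data and is not explicit. All steps are exact solves in function space, so discretization errors are not included. Finally, Assumption 3.1 excludes reflecting free boundaries, on which the multiplier vanishes. These are typical in portfolio optimization, and for them our only upper bound is Corollary 2.5.

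## APPENDIX

### A – Maximum principles

For $-\Delta+b\cdot\nabla$ with bounded measurable $b$, the weak and strong maximum principles hold in $X$. The Dirichlet problem with bounded right hand side and zero boundary values is uniquely solvable in $X$, with bounds depending on $b$ only through $\|b\|$. See [8], Chapter 9. Since $F(v)-F(w)$ is such an operator applied to $v-w$, the comparison principle for $F$ follows.

### B – Interpolation inequalities

If $E\in X$ vanishes on $\Gamma$, then for $x\in\overline\Omega$ and $0<r\le1$,

$$|\nabla E(x)|\le C\Big(r^{-1}\sup_{B_r(x)\cap\Omega}|E|+r\|\Delta E\|\Big), \tag{B.1}$$

$$\|\nabla E\|^2\le C\,\|E\|\,\|\Delta E\|. \tag{B.2}$$

The first is the rescaled local $W^{2,p}$ estimate, and the second is Lemma A.2 in [1].

### C – Distance function and obstacle problem

The distance $\bar u$ to $\Gamma$ in the metric $g\,|dx|$ is semiconcave, smooth near $\Gamma$, and satisfies $|\nabla\bar u|=g$ where it is differentiable. It is smooth off the cut locus. This is a closed set containing no interior point of a shortest geodesic to $\Gamma$. A point of the cut locus either has several shortest geodesics, in which case $\bar u$ is not differentiable there, or it is focal, in which case $D^2\bar u$ is unbounded along the geodesic. See [13].

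Since $\Delta\bar u\le C$, the solution of $\max\{-\Delta v-tf,\ v-\bar u\}=0$, $v|_\Gamma=0$, satisfies the Lewy–Stampacchia inequalities $-C\le-\Delta v\le tf$, see [17].
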